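# A Short Proof Of The Regret Bound For Fed-Exp

Claude

*Autonomous unpublished manuscript*

## 1 Federated Learning

### 1.1 Introduction

In Federated Learning (FL), several nodes train models together by exchanging parameters while each keeps its own data [3]. Kesanapalli and Bharath [1] proposed *Fed-Exp*, an online FL algorithm in which each of $N$ nodes forms an exponentially weighted average of the models of $K$ randomly sampled nodes. Their main theorem bounds the regret of every node.

We give a short proof of that theorem, with the same constants and for all $1\le K\le N$. For $K\ge2$, the proof is one chain of inequalities. For $K=1$, it rests on the fact that all nodes hold the same model after two rounds. In both cases the bound holds on every run of the algorithm, and hence in expectation.

We first review the earlier work.

## 2 Previous work on Federated Learning

Fed-Exp followed *Omni-Fedge* [2], which assigns unequal weights to nodes by a Bayesian method. Later, Ghari and Shen [4] combined local and federated models using multiplicative weights. Their regret bounds concern a different algorithm and different comparators.

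The only earlier argument we know for the Fed-Exp bound is in the appendix of [1], where its authors note that it needs refinement. It tracks a potential function over the sampled nodes and estimates the overlap of consecutive samples. It then applies Jensen's inequality, Hoeffding's lemma, a first-order bound on the loss, and convexity. We use none of these steps and no result of [1].

The next section recalls the classical setting behind that argument.

## 3 Online Learning

### 3.1 Background to Online Learning

In prediction with expert advice, a learner and $N$ experts each incur a loss in every round. Weighting experts exponentially in their past losses goes back to Littlestone and Warmuth [5] and Vovk [6].

### 3.2 Regret

Regret is the learner's total loss minus the smallest total loss of an expert. For convex losses in $[0,1]$, the exponentially weighted average with parameter $\eta$ has regret at most $\eta T/8+(\log N)/\eta$ after $T$ rounds [7, Theorem 2.2].

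We do not use this theorem, but we borrow two elementary ideas from its analysis. One is to bound a sum of exponentials below by a single term, as [1] also does. The other is the AM–GM inequality behind the usual choice of $\eta$.

We now turn to Fed-Exp.

## 4 Fed-Exp

### 4.1 Motivation

In Fed-Exp the experts are the nodes, so *the learner is itself one of the experts*. Its regret is therefore at most the gap between the worst and the best expert. This gap already appears on the right-hand side of the bound to be proved.

### 4.2 Problem Setting

We keep the notation of [1]. All logarithms are natural.

- There are $N$ nodes and $T\ge1$ rounds. The parameters are $\eta>0$, $c\ge0$ and $K\in\{1,\dots,N\}$.
- In round $t$, node $i$ holds the model $\hat\theta_{i,t}$ and sees data $z_{i,t}$. The loss of a model $\theta$ on this data is $\mathcal L_{i,t}(\theta,z_{i,t})$, which is differentiable in $\theta$. The initial models $\hat\theta_{i,1}$ are arbitrary.
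- The *local model* $\Gamma_{i,t}$ is a minimiser of $\mathcal L_{i,t}(\cdot,z_{i,t})$.
- We set $\mathcal S_1=\{1,\dots,N\}$. For $t\ge2$, the sample $\mathcal S_t$ is a random set of $K$ nodes, common to the whole network.

### 4.3 Algorithm

The weights start at $\omega_{ij,1}=1$. Write $p_{ij,t}=\omega_{ij,t}/\sum_{k\in\mathcal S_t}\omega_{ik,t}$ for $j\in\mathcal S_t$.

**For** $t=1,\dots,T$, each node $i$ does the following.

- It sets $\omega_{ij,t+1}=\omega_{ij,t}\,e^{-\eta\mathcal L_{i,t}(\hat\theta_{j,t},z_{i,t})}$ for all $j$.
- It computes and broadcasts $\Gamma_{i,t+1}$.
- It tests whether
$$\Big|\sum_{j\in\mathcal S_t}p_{ij,t}\,(\hat\theta_{j,t}-\Gamma_{j,t})^{\top}\nabla\mathcal L_{i,t}(\Gamma_{j,t},z_{i,t})\Big|\le\frac{c}{\sqrt T}.\tag{1}$$
- It adopts and broadcasts
$$\hat\theta_{i,t+1}=\begin{cases}\sum_{j\in\mathcal S_{t+1}}p_{ij,t+1}\,\Gamma_{j,t+1}&\text{if (1) holds,}\\[2pt] \Gamma_{i,t+1}&\text{otherwise.}\end{cases}\tag{2}$$

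### 4.4 Explanation

A node that passes the test averages the sampled local models. A node that fails uses its own local model. The pseudocode in [1] prints this second branch with an unbound index $j$. We follow the explanation and the appendix of [1], which both specify the node's own local model.

We next state the guarantee.

### 4.5 Theoretical Guarantees

Fix a node $i$. Some of the following conventions appear in [1] only through their use in the proof, so we spell them out.

- The cumulative loss of node $j$'s models on node $i$'s data is
$$L_{j,t}=\sum_{s=1}^{t}\mathcal L_{i,s}(\hat\theta_{j,s},z_{i,s}).$$
This is the quantity defined in [1] by $\omega_{ij,t+1}=e^{-\eta L_{j,t}}$.
- We write $L_{min,t}=\min_jL_{j,t}$ and $L_{max,t}=\max_jL_{j,t}$, with $j$ ranging over all nodes.
- $L_T$ is an upper bound on $\min_{j\in\mathcal S}L_{j,T}-L_{min,T}$, valid whichever $K$-element set $\mathcal S$ is drawn as $\mathcal S_{T+1}$. In particular, $L_T\ge0$.
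- The losses $\mathcal L_{i,t}(\hat\theta_{j,t},z_{i,t})$ lie in $[0,1]$. This is the normalisation behind the constant $\eta^2/8$ with which [1] applies Hoeffding's lemma. Note 2 in the Appendix shows that the theorem fails without a normalisation.

The source also assumes convex losses with Lipschitz gradients. We need neither property.

**Theorem 1.** *Regret Bound of Fed-Exp. Let*

$$B=\frac1\eta\sum_{t=1}^{T}\log\Big(\frac{(K-1)^2K}{N}e^{-\eta(L_{min,t}-L_{max,t})}+1\Big)+\frac{\eta T}{8}+cK\sqrt T+\frac{\log N}{\eta}+\Big(1-\frac KN\Big)L_T.$$

*On every run of the algorithm,*

$$\sum_{t=1}^{T}\mathcal L_{i,t}(\hat\theta_{i,t},z_{i,t})-\min_{j\in\{1,\dots,N\}}L_{j,T}<B.\tag{3}$$

*Consequently,*

$$\mathbb E\Big[\sum_{t=1}^{T}\mathcal L_{i,t}(\hat\theta_{i,t},z_{i,t})\Big]-\mathbb E\Big[\min_{j\in\{1,\dots,N\}}L_{j,T}\Big]<\mathbb E[B].\tag{4}$$

In [1], the quantities $L_{min,t}$, $L_{max,t}$ and $L_T$ are treated as constants and taken outside expectations. Then $\mathbb E[B]=B$, and (4) is exactly Theorem 1 of [1]. Reading $L_{min,t}$ and $L_{max,t}$ as deterministic lower and upper bounds on the cumulative losses only increases $B$, so that reading is covered too.

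The proof is in the Appendix.

## 5 Conclusion

We proved the regret bound of Fed-Exp on every run, with no potential function, concentration inequality or convexity. The proof also shows a limitation of the bound. For $K\ge2$ it holds for *any* rule by which the nodes choose their models, so it does not by itself show that Fed-Exp learns. The $\mathcal O(\sqrt T)$ regret hoped for in [1] is a separate question, which we do not address.

## 6 Appendix

*Proof of Theorem 1.* The total loss of node $i$ is $L_{i,T}$, so the left side of (3) is

$$R=L_{i,T}-L_{min,T}.$$

Every term of $B$, including each term of the sum over $t$, is nonnegative. It is therefore enough to bound $R$ strictly by a sum of some of these terms.

**Case $K\ge2$.** Put $D=L_{max,T}-L_{min,T}$. As $R\le D$ and $(K-1)^2K\ge1$,

$$R\le D<\frac1\eta\log\Big((K-1)^2K\,e^{\eta D}+N\Big)=\frac1\eta\log\Big(\frac{(K-1)^2K}{N}e^{\eta D}+1\Big)+\frac{\log N}{\eta}\le B.\tag{5}$$

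The last step holds because the first summand is the $t=T$ term of $B$.

**Case $K=1$.** If $N=1$, then $R=0<\eta T/8\le B$. So let $N\ge2$, and write $\mathcal S_t=\{s_t\}$ for $t\ge2$.

By (2), in a round $t\ge2$ each node $j$ holds either $\Gamma_{s_t,t}$ or $\Gamma_{j,t}$. In particular, $\hat\theta_{s_t,t}=\Gamma_{s_t,t}$. The only term in (1) is then zero, so every node passes the test and holds $\Gamma_{s_{t+1},t+1}$ in the next round. Thus all nodes hold the same model from round 3 onwards. Only the first two rounds contribute to $R$, and so $R\le2$.

If $N=2$, node $i$ cannot lose ground in round 2 either. Either it holds its own minimiser $\Gamma_{i,2}$, or $s_2$ is the other node and both hold $\Gamma_{s_2,2}$. So $R\le1$ in this case.

Hence $2(R/N)^2\le\frac12<\log2$ when $N=2$, and $2(R/N)^2\le\frac89<\log N$ when $N\ge3$. By the AM–GM inequality,

$$\frac RN<\sqrt{\frac{\log N}{2}}\le\frac\eta8+\frac{\log N}{\eta}.$$

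Taking $\mathcal S=\{i\}$ in the definition of $L_T$ gives $R\le L_T$. Therefore

$$R=\frac RN+\Big(1-\frac1N\Big)R<\frac\eta8+\frac{\log N}{\eta}+\Big(1-\frac1N\Big)L_T\le B.$$

This proves (3) in both cases. Since $R$ is bounded and $B-R>0$ on every run, taking expectations gives (4). $\square$

**Note 1.** The proof also covers the reading in which the second branch of (2) returns $\Gamma_{j,t+1}$ for some $j\in\mathcal S_{t+1}$. Inequality (5) does not use the update rule. For $K=1$, all nodes then agree from round 2 onwards, so $R\le1$ and the last two displays apply unchanged.

**Note 2.** The proof of (3) uses the normalisation of the losses only when $K=1$, and there it cannot be dropped. Take $N=2$, $K=T=1$, $i=1$, the loss $M\theta^2$ on $\mathbb R$, and initial models $\hat\theta_{1,1}=1$ and $\hat\theta_{2,1}=0$. Then $R=M$, and we may take $L_T=M$. This gives $B=\eta/8+c+(\log2)/\eta+M/2$, which is less than $R$ for large $M$.
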